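\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\sort}{\operatorname{sort}}

\title{Injective Sorting Embeddings with Logarithmically Many Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to hand an unordered cloud of $n$ points in $\R^d$ to a neural network is to project it onto several directions and sort each projection. How many directions are needed before no two clouds receive the same embedding? Beyond the plane, the known lower and upper bounds are of order $d\log n$ and $dn$. We prove that $O((d+\log\log n)\log n)$ random directions separate all clouds at once, with probability one. This is the optimal order whenever $d\geq\log\log n$. When $d$ grows faster than $\log\log n$ we also find the leading constant: the required number is $(1+o(1))\,d\log_2 n$. The same asymptotic bounds describe how many slices make the sliced Wasserstein distance a metric on measures with $n$ atoms.
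\end{abstract}

\section{Introduction}

Many inputs to a learning algorithm are collections whose order means nothing. Think of the atoms of a molecule, or the neighbors of a node in a graph. If each item is a single number, there is an easy way to discard the order and keep everything else: sort the list. If each item is a vector, we can sort every coordinate separately, but now something is lost. The clouds $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ look alike along both axes, and it takes a third direction to tell them apart. Larger clouds can hide from more directions. We study the least number $K(n,d)$ of fixed directions whose sorted projections distinguish every two clouds of $n$ points in $\R^d$.

The question comes from the design of permutation invariant networks. A linear layer followed by a sort is a common pooling operation \cite{Zhang2020,Naderializadeh2021}, and whenever it is injective it is also bi-Lipschitz \cite{Balan2022}. The number $K(n,d)$ is the width at which such a layer can first be lossless. For general $d$, the best bounds that we know of are those of Dym, Wellershoff, Tsoukanis, Freeman and Balan \cite{Dym2025}:
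\begin{equation}\label{eq:known}
(d-1)\lfloor\log_2(2n)\rfloor \;<\; K(n,d)\;\leq\;(d-1)n+1 .
\end{equation}
They leave an exponential gap in the dependence on $n$.

We show that the lower bound is essentially correct. For every $0<\eta\leq 1/2$,
\begin{equation}\label{eq:intro}
K(n,d)\leq\left\lceil\left((1+3\eta)\,d+\frac{16}{\eta}\ln\frac{2\log_2(2n)}{\eta}\right)\log_2(2n)\right\rceil ,
\end{equation}
and almost every choice of this many directions works. Hence $K(n,d)=\Theta(d\log n)$ for $d\geq\log\log n$, and $K(n,d)=(1+o(1))\,d\log_2n$ when $n$ and $d/\log\log n$ tend to infinity. In smaller dimensions the two bounds differ by a factor $O((\log\log n)/d)$, which we do not remove.

There is a second application, to optimal transport. In practice the sliced Wasserstein distance \cite{Rabin2011} is computed from finitely many projections, and so it can vanish on two different measures. Our bounds say how many slices rule this out for measures with $n$ atoms.

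The argument is laid out in the following order:
\begin{itemize}
\item Section \ref{sec:related}: Earlier work on invariant embeddings and on reconstruction from projections
\item Section \ref{sec:emb}: Sorting embeddings, and the colored graphs that describe their collisions
\item Section \ref{sec:lower}: The cube construction behind the lower bound
\item Section \ref{sec:upper}: The proof of the upper bound
\item Section \ref{sec:app}: Consequences for sliced distances and for stability
\end{itemize}

\section{Related Work}\label{sec:related}

Permutation invariant embeddings mostly come in two kinds, those that add and those that sort. Deep Sets \cite{Zaheer2017} applies a feature map to each point and adds the results. This can be made injective with $2nd+1$ features, but with smooth features it is never bi-Lipschitz \cite{Amir2023}. Sorting avoids that defect. Balan, Haghani and Singh proved that $(d-1)\,n!+1$ directions in general position give an injective sorting embedding \cite{Balan2022}. Dym and Gortler lowered the count to $2nd+1$ generic directions by a dimension argument \cite{DymGortler}, and \eqref{eq:known} followed in \cite{Dym2025}. All of these counts are at least linear in $n$. The problem is much easier if one cloud is fixed before the directions are drawn, since $d+1$ random directions then determine it \cite{Tanguy2024}. A pooling layer has to serve every input with the same directions.

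The planar question has a longer history in discrete tomography. Bounds linear in $n$ go back to R\'enyi and Heppes \cite{Renyi1952,Heppes1956}. The closest work to ours is that of Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS2008}, who proved that $O(\log n\log\log n)$ directions suffice for point sets in the plane. They turn a collision into an edge-colored graph, and use linear algebra to exclude dense graphs. We use the same reduction, and for $d=2$ our bound has the same order as theirs. What is new is the treatment of higher dimensions, where the $\log\log n$ is added to $d$ and does not multiply it.

Some of our other tools also have a history. Passing to a minimal dense subgraph to gain expansion is a technique of Koml\'os and Szemer\'edi \cite{KS1996}. Versions of it at logarithmic density have been combined with random sampling of colors in work on unit distances and rainbow cycles \cite{Matousek2011,ABSZZ}. Our nested partitions resemble the forest decompositions of Nagamochi and Ibaraki \cite{NI1992}, and the additive form of our bound is analogous to pipelining in network coding \cite{Haeupler2011}. We prove everything that \eqref{eq:intro} requires.

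\section{Sorting Embeddings}\label{sec:emb}

\subsection{Definitions}

From here on $\log$ has base two, and $n\geq1$ and $d\geq2$ are integers. A \emph{cloud} is a multiset $X=\{x_1,\dots,x_n\}$ of points in $\R^d$.

\begin{definition}[Sorting Embedding]
Given directions $U=(u_1,\dots,u_k)\in(\R^d)^k$, let
\[
\beta_U(X)=\Big(\sort\big(\langle u_j,x_1\rangle,\dots,\langle u_j,x_n\rangle\big)\Big)_{j=1}^k\in\R^{n\times k}.
\]
We say that $U$ \emph{separates} $n$-point clouds if $\beta_U$ is injective on them. The least $k$ for which some $U$ does so is $K(n,d)$.
\end{definition}

A statement holds for \emph{generic} $U$ if it holds outside the zero set of some nonzero polynomial in the entries of $U$. It then holds with probability one for independent Gaussian directions.

\subsection{Colored Graphs}

If two clouds have the same sorted projection onto $u_j$, their points can be paired so that each pair differs by a vector orthogonal to $u_j$. A collision therefore supplies one matching for every direction.

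\begin{definition}[Colored Graph]
A \emph{$k$-colored graph} $G$ is a finite vertex set $V$ with $k$ matchings $E_1,\dots,E_k$ on it. Members of $E_j$ are called $j$-edges. A pair may lie in several matchings, and then counts as several edges. For $W\subseteq V$, we write $G[W]$ for the induced colored graph and $e(W)$ for its number of edges.
\end{definition}

\begin{definition}[Drawing]
A \emph{$U$-drawing} of $G$ is a map $p:V\to\R^d$ with $\langle u_j,p(v)-p(w)\rangle=0$ for every $j$ and every $j$-edge $\{v,w\}$. We call $G$ \emph{rigid} if there is some $U$ for which all $U$-drawings are constant.
\end{definition}

One choice of directions, however degenerate, is enough to witness rigidity. The next lemma lets us use a different witness for each graph.

\begin{lemma}\label{lem:generic}
Fix $k$, $d$ and $m$. For generic $U$, every $U$-drawing of every rigid $k$-colored graph on at most $m$ vertices is constant.
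\end{lemma}

\begin{proof}
The $U$-drawings of a graph form the kernel of a matrix whose entries are linear in $U$. They are all constant exactly when this matrix has rank $d(|V|-1)$, the largest possible. For a rigid graph, some minor of that size is thus a nonzero polynomial in $U$. Multiply these polynomials over the finitely many rigid graphs, taken up to relabeling of vertices.
\end{proof}

\section{Too Few Directions}\label{sec:lower}

We recall why the lower bound in \eqref{eq:known} holds. The construction is known \cite{MPS2008,Dym2025}, and it shows what an upper bound has to compete with.

\begin{lemma}[Cube Construction]\label{lem:cube}
$K(n,d)>(d-1)\lfloor\log(2n)\rfloor$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\log(2n)\rfloor$ and suppose that $k\leq(d-1)m$. Split the directions into $m$ groups of size at most $d-1$, and pick a nonzero $z_a$ orthogonal to group $a$. After changing signs, all the $z_a$ have positive inner product with some common vector.

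Let $X$ and $Y$ be the multisets of sums $\sum_{a\in S}z_a$ over the even and the odd subsets $S$ of $\{1,\dots,m\}$. Each has $2^{m-1}\leq n$ points, and only $X$ contains the origin. Adding or removing $a$ pairs $X$ with $Y$ and preserves the projections onto all directions in group $a$. After padding both clouds with the same extra points, we have $X\neq Y$ and $\beta_U(X)=\beta_U(Y)$.
\end{proof}

Each doubling of the cloud defeats $d-1$ more directions. We want to show that no other construction does much better.

A natural first attempt is to split the colors into $d$ groups, each of which connects the same vertex set $W$. If every color in group $i$ is given the $i$th coordinate axis as its direction, then each coordinate of a drawing is constant on $W$, so $G[W]$ is rigid. The trouble is one of coupon collecting. In a cube with many colors along each of its $m$ axes, a random group needs on the order of $m\log m$ colors to meet every axis. Paying this $d$ times leads to $d\log n\log\log n$. To pay it only once, we will let a single color work on different coordinates in different parts of the graph.

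\section{Enough Directions}\label{sec:upper}

We keep one partition of the vertices for each coordinate. Informally, the $i$th partition records which vertices are known to agree in coordinate $i$. Each edge is spent on the first coordinate in which it tells us something new.

\begin{definition}[Tower]
A \emph{tower} on $W$ is a sequence $\cP=(P_1,\dots,P_d)$ of partitions of $W$ in which $P_i$ refines $P_{i-1}$, where $P_0=\{W\}$. Write $P_i(v)$ for the part containing $v$. The \emph{level} $\lev(v,w)$ is the largest $i\in\{0,\dots,d\}$ with $P_i(v)=P_i(w)$. We write $\cQ\preceq\cP$ if $Q_i$ refines $P_i$ for every $i$.
\end{definition}

\begin{definition}[Collapse]
Let $G$ be a colored graph on $W$. For a color $j$, the $i$th partition of $T_j\cP$ is obtained from $P_i$ by merging parts along all $j$-edges whose level in $\cP$ is at least $i-1$. Start with the tower in which all parts are singletons. We say that $G$ \emph{collapses} if applying the maps $T_j$ for some sequence of distinct colors leads to $P_d=\{W\}$.
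\end{definition}

The $i$th partition of $T_j\cP$ refines $P_{i-1}$, so $T_j\cP$ is again a tower. The definition also gives
\begin{equation}\label{eq:monotone}
\cP\preceq T_j\cP,\qquad\text{and}\qquad \cQ\preceq\cP\ \Longrightarrow\ T_j\cQ\preceq T_j\cP .
\end{equation}

The upper bound now divides in two. Theorem \ref{thm:rigid} turns a collapse into rigidity, and Theorem \ref{thm:collapse} finds a collapsing subgraph in any union of sufficiently many perfect matchings.

\begin{theorem}[Collapsing graphs are rigid]\label{thm:rigid}
If a colored graph collapses, then it is rigid.
\end{theorem}

\begin{proof}
Let $(\delta_v)_{v\in W}$ and $f_1,\dots,f_d$ be the standard bases of $\R^W$ and $\R^d$. Let $M\subseteq\R^W\otimes\R^d$ be the span of all vectors $(\delta_v-\delta_w)\otimes f_i$. For a tower $\cP$, a color $j$ and a vector $u$, define subspaces of $M$ by
\begin{align*}
R(\cP)&=\operatorname{span}\{(\delta_v-\delta_w)\otimes f_i : 1\leq i\leq\lev(v,w)\},\\
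C_j(u)&=\operatorname{span}\{(\delta_v-\delta_w)\otimes u : \{v,w\}\in E_j\}.
\end{align*}
A $U$-drawing, viewed as an element of $\R^W\otimes\R^d$, is orthogonal to every $C_j(u_j)$. A map that is orthogonal to $M$ is constant. It is therefore enough to choose directions with $\sum_jC_j(u_j)=M$.

Renumber the colors so that the collapsing sequence is $1,\dots,m$, and let $\cP^t$ be the tower after $t$ steps. We choose the directions from last to first, maintaining
\begin{equation}\label{eq:span}
R(\cP^t)+\sum_{j=t+1}^mC_j(u_j)=M .
\end{equation}
This holds for $t=m$, since every pair then has level $d$.

Suppose that it holds for some $t\geq1$. The space $R(\cP^t)$ is spanned by $R(\cP^{t-1})$ and the vectors $z\otimes f_{\ell+1}$, where $z=\delta_v-\delta_w$ and $\{v,w\}$ is a $t$-edge of level $\ell<d$ in $\cP^{t-1}$. Let $u(\epsilon)=(1,\epsilon,\dots,\epsilon^{d-1})$. For each such edge and each $\epsilon>0$, the vector
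\[
\epsilon^{-\ell}\Big(z\otimes u(\epsilon)-\sum_{i=1}^{\ell}\epsilon^{i-1}z\otimes f_i\Big)
=z\otimes\sum_{i=\ell+1}^d\epsilon^{i-\ell-1}f_i
\]
lies in $R(\cP^{t-1})+C_t(u(\epsilon))$. It tends to $z\otimes f_{\ell+1}$ as $\epsilon\to0$. A finite family that spans $M$ still spans it after a small enough perturbation within $M$. Hence $u_t=u(\epsilon)$ gives \eqref{eq:span} for $t-1$ when $\epsilon$ is small.

At $t=0$ we have $R(\cP^0)=0$, as required. Any unused colors may be given arbitrary directions.
\end{proof}

It remains to produce a collapse. We first choose where to look for one. For a partition $P$ of a vertex set $W$ of size $N$, define its entropy and its cut in color $j$ by
\[
H(P)=\frac1N\sum_{v\in W}\log\frac{N}{|P(v)|},\qquad
c_j(P)=\frac2N\,\#\{\text{$j$-edges of $G[W]$ between different parts}\}.
\]

\begin{lemma}[Expansion]\label{lem:expand}
Suppose that $2\leq|V|\leq2^r$ and that all $k$ matchings of $G$ are perfect. Then there is $W\subseteq V$ with $e(W)>0$ such that every partition $P$ of $W$ satisfies
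\begin{equation}\label{eq:expand}
\frac1k\sum_{j=1}^kc_j(P)\geq\frac{H(P)}{r}.
\end{equation}
\end{lemma}

\begin{proof}
Call a set $A$ dense if $|A|\geq2$ and $2e(A)\geq(k/r)|A|\log|A|$. The set $V$ is dense because $2e(V)=k|V|$. Let $W$ be a minimal dense set and let $N=|W|$. Then $e(W)>0$, and every nonempty proper subset $A$ has $2e(A)\leq(k/r)|A|\log|A|$. For $P\neq\{W\}$ this gives
\[
N\sum_jc_j(P)=2e(W)-\sum_{A\in P}2e(A)\geq\frac kr\Big(N\log N-\sum_{A\in P}|A|\log|A|\Big)=\frac krNH(P).
\]
For $P=\{W\}$, both sides of \eqref{eq:expand} are zero.
\end{proof}

We will apply the colors in a uniformly random order $j_1,\dots,j_k$, writing $\cP^t$ for the tower after $t$ steps. Lemma \ref{lem:expand} supplies many useful edges, but their colors might already have been spent. The following leave-one-out comparison deals with this.

\begin{lemma}[Leaving One Color Out]\label{lem:loo}
For $1\leq s,t\leq k$, there is a random tower $\cQ^{t,s}\preceq\cP^t$, determined by the order, such that $(\cQ^{t,s},j_s)$ has the same distribution as $(\cP^{t-1},j_t)$.
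\end{lemma}

\begin{proof}
If $s\leq t$, apply $j_1,\dots,j_t$ with $j_s$ omitted. If $s>t$, apply $j_1,\dots,j_{t-1}$. In either case the applied colors, followed by $j_s$, form a uniformly random sequence of $t$ distinct colors. The comparison with $\cP^t$ follows from \eqref{eq:monotone}.
\end{proof}

For $r\geq1$ and $0<\eta\leq1/2$, put
\[
\kappa(d,r,\eta)=r\Big((1+3\eta)\,d+\frac{16}{\eta}\ln\frac{2r}{\eta}\Big).
\]

\begin{theorem}[Many matchings force a collapse]\label{thm:collapse}
Let $G$ consist of $k\geq\kappa(d,r,\eta)$ perfect matchings on a set $V$ with $2\leq|V|\leq2^r$. Then there is $W\subseteq V$ with $e(W)>0$ such that $G[W]$ collapses.
\end{theorem}

\begin{proof}
Take $W$ from Lemma \ref{lem:expand}, let $N=|W|$, and work in $G[W]$. We follow the random order with two potentials. The first shows that one part of $P_d$ comes to hold most of $W$. The second shows that this part absorbs the remaining vertices. Both use the weights $\omega_i=(1-\eta)^{i-d}\geq1$ for $1\leq i\leq d$. Summing a geometric series gives
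\begin{equation}\label{eq:weights}
\omega_{\ell+1}\geq\eta\sum_{i=\ell+1}^d\omega_i\qquad(0\leq\ell<d).
\end{equation}

\medskip\noindent\emph{Step 1: the entropy decays.} Define
\[
\Psi(\cP)=\sum_{i=1}^d\omega_iH(P_i),\qquad a_j(\cP)=\eta\sum_{i=1}^d\omega_ic_j(P_i).
\]
We claim that
\begin{equation}\label{eq:gainA}
\Psi(\cP)-\Psi(T_j\cP)\geq a_j(\cP).
\end{equation}
If $P_i'$ is the $i$th partition of $T_j\cP$, then
\[
N\big(H(P_i)-H(P_i')\big)=\sum_{v\in W}\log\frac{|P_i'(v)|}{|P_i(v)|},
\]
and every term is nonnegative. A $j$-edge of level exactly $i-1$ joins two different parts of $P_i$, of sizes $m$ and $m'$ say, and these parts are merged. Its endpoints contribute at least $\log\big((m+m')^2/(mm')\big)\geq2$ to the sum. Different $j$-edges have different endpoints, so these contributions add. Thus a $j$-edge of level $\ell<d$ contributes at least $2\omega_{\ell+1}/N$ to the left side of \eqref{eq:gainA}. It contributes $(2\eta/N)\sum_{i>\ell}\omega_i$ to the right side, and edges of level $d$ contribute nothing there. The claim follows from \eqref{eq:weights}.

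Write $\Psi_t=\Psi(\cP^t)$. A finer tower has larger cuts, so \eqref{eq:gainA} and Lemma \ref{lem:loo} give, for every $s$,
\[
\E\Psi_{t-1}-\E\Psi_t\geq\E\,a_{j_t}(\cP^{t-1})=\E\,a_{j_s}(\cQ^{t,s})\geq\E\,a_{j_s}(\cP^t).
\]
As $s$ varies, $j_s$ runs through all the colors. Averaging over $s$ and using \eqref{eq:expand}, we obtain $\E\Psi_{t-1}-\E\Psi_t\geq(\eta/r)\E\Psi_t$. Since $\Psi_0\leq r\sum_i\omega_i$, it follows that
\begin{equation}\label{eq:decay}
\E\Psi_t\leq\frac r\eta\,(1-\eta)^{-d}\Big(1+\frac\eta r\Big)^{-t}\qquad(0\leq t\leq k).
\end{equation}

\medskip\noindent\emph{Step 2: a potential for the remaining vertices.} Pick a uniform root $o\in W$, independently of the order. For a tower $\cP$, let $B_i=W\setminus P_i(o)$. Let $\partial_j(B)$ count the $j$-edges with exactly one endpoint in $B$, and define
\[
\Phi(\cP)=\frac1N\sum_{i=1}^d\omega_i|B_i|,\qquad b_j(\cP)=\frac\eta N\sum_{i=1}^d\omega_i\,\partial_j(B_i).
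\]
Write $\Phi_t=\Phi(\cP^t)$. We have $1-x\leq\log(1/x)$ on $(0,1]$, so averaging over the root gives
\begin{equation}\label{eq:compare}
\E\Phi_t\leq\E\Psi_t .
\end{equation}
For each fixed root we need three more facts:
\begin{align}
\Phi(\cP)-\Phi(T_j\cP)&\geq b_j(\cP), \label{eq:gainB}\\
b_j(\cQ)&\geq b_j(\cP)-\big(\Phi(\cQ)-\Phi(\cP)\big) &&\text{if }\cQ\preceq\cP, \label{eq:lipB}\\
\frac1k\sum_jb_j(\cP)&\geq\frac{\eta}{2r}\,\Phi(\cP)\ln\frac1{\Phi(\cP)} &&\text{if }0<\Phi(\cP)<1. \label{eq:expandB}
\end{align}

For \eqref{eq:gainB}, note that a $j$-edge $\{v,w\}$ with $\lev(o,v)=\lev(o,w)$ contributes nothing to $b_j$. Otherwise we may assume that $\ell=\lev(o,v)<\lev(o,w)$. Both endpoints lie in $P_\ell(o)$, so $T_j$ merges their parts in partition $\ell+1$. As $w\in P_{\ell+1}(o)$, the vertex $v$ leaves $B_{\ell+1}$, which lowers $\Phi$ by $\omega_{\ell+1}/N$. The edge is counted in $\partial_j(B_i)$ only for $i>\ell$, and different edges give different vertices $v$. So \eqref{eq:weights} proves \eqref{eq:gainB}.

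For \eqref{eq:lipB}, passing from $\cP$ to $\cQ$ only adds vertices to the sets $B_i$. Each added vertex changes $\partial_j(B_i)$ by at most one.

For \eqref{eq:expandB}, let $B_i$ be nonempty and put $\alpha_i=|B_i|/N\leq\Phi(\cP)$. Applying \eqref{eq:expand} to the partition $\{B_i,W\setminus B_i\}$ gives
\[
\frac1k\sum_j\frac{2\,\partial_j(B_i)}{N}\geq\frac{\alpha_i}{r}\log\frac1{\alpha_i}\geq\frac{\alpha_i}{r}\ln\frac1{\Phi(\cP)} .
\]
Multiply by $\eta\omega_i/2$ and sum over $i$.

\medskip\noindent\emph{Step 3: the remaining vertices are absorbed.} The logarithm in \eqref{eq:expandB} says that $\Phi$ shrinks at a higher relative rate as it gets smaller. To use this, define
\[
g(0)=0,\qquad g(x)=\frac1{\ln(1/x)}\ \text{ for }0<x\leq e^{-2},\qquad g(x)=\frac12\ \text{ for }x\geq e^{-2}.
\]
This function is continuous, nondecreasing and concave. If $0<x\leq e^{-3}$, then $2x<e^{-2}$, and the slope of $g$ on $[0,2x]$ is at least
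\[
g'(2x)\geq\sigma(x):=\frac1{2x\ln^2(1/x)} .
\]

Let $\Delta_t=\E g(\Phi_{t-1})-\E g(\Phi_t)$. Fix $s$, abbreviate $\cQ=\cQ^{t,s}$, and put
\[
x=\Phi_t,\qquad y=\Phi(\cQ)-x\geq0,\qquad z=\Phi(T_{j_s}\cQ),\qquad b=b_{j_s}(\cP^t).
\]
Consider
\[
Z=\big[g(x+y)-g(x)\big]+\big[g(x+y)-g(z)\big].
\]
Both brackets are nonnegative. By Lemma \ref{lem:loo} and the independence of the root, each has expectation $\Delta_t$.

We claim that $Z\geq\sigma(x)\,b$ whenever $0<x\leq e^{-3}$. By \eqref{eq:gainB} we have $b\leq x$. If $y\geq b$, the first bracket is at least $g(x+b)-g(x)\geq\sigma(x)\,b$. If $y<b$, then $x+y\leq2x$, and \eqref{eq:gainB} and \eqref{eq:lipB} give $x+y-z\geq b-y$. The brackets are then at least $\sigma(x)\,y$ and $\sigma(x)(b-y)$, which proves the claim.

Taking expectations, averaging over $s$ and using \eqref{eq:expandB}, we find that
\begin{equation}\label{eq:drift}
2\Delta_t\geq\frac{\eta}{4r}\,\E\big[g(\Phi_t)\,\mathbf 1\{\Phi_t\leq e^{-3}\}\big]
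\geq\frac{\eta}{4r}\Big(\E g(\Phi_t)-\frac12\Pr[\Phi_t>e^{-3}]\Big).
\end{equation}

\medskip\noindent\emph{Step 4: counting the colors.} Set
\[
t_1=\left\lceil\frac{d\ln\frac1{1-\eta}+\ln(2e^3r^2/\eta)}{\ln(1+\eta/r)}\right\rceil,\qquad
t_2=\left\lceil\frac{\ln(2r)}{\ln(1+\eta/(8r))}\right\rceil .
\]
We first check that $t_1+t_2\leq k$. Let $\Lambda=\ln(2r/\eta)\geq\ln4$. We use the bounds $1/\ln(1+x)\leq1+1/x$, $\ln\frac1{1-\eta}\leq\eta(1+\eta)$, and $\ln(2e^3r^2/\eta)\leq3+2\Lambda\leq4.2\Lambda$. They give
\[
t_1\leq1+(1+\eta)^2dr+6.3\,\frac{r\Lambda}{\eta},\qquad t_2\leq1+8.5\,\frac{r\Lambda}{\eta}.
\]
Since $(1+\eta)^2\leq1+3\eta$ and $2\leq r\Lambda/\eta$, the sum is at most $\kappa(d,r,\eta)\leq k$.

For $t_1\leq t\leq k$, inequalities \eqref{eq:decay} and \eqref{eq:compare} give $\E\Phi_t\leq1/(2e^3r)$. By Markov's inequality, $\Pr[\Phi_t>e^{-3}]\leq1/(2r)$. Put $\Gamma_t=\E g(\Phi_t)-1/(4r)$. For these $t$, \eqref{eq:drift} yields
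\[
\Gamma_{t-1}\geq\Big(1+\frac{\eta}{8r}\Big)\Gamma_t .
\]
As $\Gamma_{t_1}<1/2$, the choice of $t_2$ gives $\Gamma_{t_1+t_2}<1/(4r)$. In other words,
\[
\E g(\Phi_{t_1+t_2})<\frac1{2r}.
\]

On the other hand, a tower with $P_d\neq\{W\}$ has $\Phi\geq1/N\geq e^{-2r}$ for every root, and hence $g(\Phi)\geq1/(2r)$. Some order of the colors must therefore reach $P_d=\{W\}$.
\end{proof}

The two theorems combine to give \eqref{eq:intro}.

\begin{corollary}[Main result]\label{cor:main}
Let $0<\eta\leq1/2$ and $k\geq\kappa(d,\log(2n),\eta)$. Then a generic $U\in(\R^d)^k$ separates $n$-point clouds. In particular:
\begin{enumerate}
\item $K(n,d)=O((d+\log\log n)\log n)$ for all $n\geq4$ and $d\geq2$;
\item $K(n,d)=\Theta(d\log n)$ if also $d\geq\log\log n$;
\item $K(n,d)=(1+o(1))\,d\log n$ if $n\to\infty$ and $d/\log\log n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $U$ as in Lemma \ref{lem:generic} with $m=2n$, and suppose that $\beta_U(X)=\beta_U(Y)$ with $X\neq Y$. Remove the common points of $X$ and $Y$, with multiplicity. What remains are two nonempty clouds of equal size that share no point and still have equal sorted projections. Use their points, with multiplicity, as vertices. For each $j$, let $E_j$ be a perfect matching between the two clouds that pairs points with equal projection onto $u_j$.

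The positions of the points form a $U$-drawing of this graph, and the ends of every edge have different positions. Theorems \ref{thm:rigid} and \ref{thm:collapse}, with $r=\log(2n)$, give a rigid induced subgraph that contains an edge. By Lemma \ref{lem:generic} the drawing is constant on that subgraph, a contradiction.

The first item follows by taking $\eta=1/2$, and the second then follows from Lemma \ref{lem:cube}. In the regime of the third, $\kappa(d,\log(2n),\eta)/(d\log n)\to1+3\eta$ for every fixed $\eta$. The bound of Lemma \ref{lem:cube} is $(1-o(1))\,d\log n$ there. Letting $\eta\to0$ finishes the proof.
\end{proof}

\section{Applications}\label{sec:app}

We now allow the points to carry weights. For finitely supported probability measures $\mu,\nu$ on $\R^d$ and $q\geq1$, the sliced Wasserstein distance with directions $U$ is
\[
SW_{q,U}(\mu,\nu)=\Big(\frac1k\sum_{j=1}^kW_q(\mu_j,\nu_j)^q\Big)^{1/q}.
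\]
Here $\mu_j$ and $\nu_j$ are the images of $\mu$ and $\nu$ under $x\mapsto\langle u_j,x\rangle$, and $W_q$ is the Wasserstein distance on the line. This is always a pseudometric.

\begin{corollary}\label{cor:sw}
Let $0<\eta\leq1/2$ and $k\geq\kappa(d,\log(4n),\eta)$. For generic $U$, the distance $SW_{q,U}$ is a metric on the probability measures with at most $n$ atoms. For $k\leq(d-1)\lfloor\log(2n)\rfloor$ it is never a metric on them.
\end{corollary}

\begin{proof}
The second statement is Lemma \ref{lem:cube} with uniform weights. For the first, take $U$ as in Lemma \ref{lem:generic} with $m=4n$, and suppose that $\mu\neq\nu$ have the same $k$ projections. Let $S$ be the support of $\mu-\nu$, so that $|S|\leq2n$.

The signed masses in a fiber of $\langle u_j,\cdot\rangle$ sum to zero, so no fiber contains exactly one point of $S$. Hence there is a permutation $\pi_j$ of $S$ that preserves these fibers and has no fixed point. On the vertex set $S\times\{0,1\}$, let $E_j$ join $(x,0)$ to $(\pi_j(x),1)$ for each $x\in S$. These are perfect matchings. The map $(x,i)\mapsto x$ is a $U$-drawing in which the ends of every edge differ. This contradicts Theorems \ref{thm:rigid} and \ref{thm:collapse} as before, now with $r=\log(4n)$.
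\end{proof}

Injectivity also brings stability. Give clouds the matching distance
\[
\rho(X,Y)=\min_{\pi}\Big(\sum_{i=1}^n\|x_i-y_{\pi(i)}\|_2^2\Big)^{1/2},
\]
where $\pi$ ranges over permutations. Balan, Haghani and Singh proved that every injective $\beta_U$ is bi-Lipschitz from $\rho$ to the Euclidean norm \cite{Balan2022}. By Corollary \ref{cor:main}, a bi-Lipschitz sorting layer therefore needs only $O((d+\log\log n)\log n)$ sorts. For fixed $d$ it can be evaluated with $O(n\log^2n\log\log n)$ arithmetic operations and comparisons, whereas the upper bound in \eqref{eq:known} leads to order $n^2\log n$. Our proof gives no quantitative bound on the distortion of this layer.

\section{Conclusions}

We have established the following:
\begin{enumerate}
\item In every dimension, $O((d+\log\log n)\log n)$ generic sorted projections determine every cloud of $n$ points.
\item The cube construction is optimal up to a constant factor for $d\geq\log\log n$, and up to a factor $1+o(1)$ when $d/\log\log n\to\infty$.
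\item The same asymptotic bounds hold for the number of slices that make the sliced Wasserstein distance a metric on measures with $n$ atoms.
\end{enumerate}

The exact order remains open when $d=o(\log\log n)$. In the plane it lies between $\log n$ and $\log n\log\log n$, as it has since \cite{MPS2008}. The additive term in our proof comes from analyzing a random order of the colors, and we do not know whether a carefully chosen order avoids it.

It would also be useful to know how stable the embedding can be with so few directions. The directions that witness rigidity in Theorem \ref{thm:rigid} are badly conditioned, so a good distortion bound is likely to need a different argument.

\end{document}
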